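\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Exact SOCP relaxations without SDSOS-convexity]{Convex semi-algebraic optimization and exact SOCP relaxations without SDSOS-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang, Jiao and Lee (arXiv:2509.07418) proved that first-order SDSOS-convex semi-algebraic programs have exact second-order cone programming (SOCP) relaxations under a constraint qualification. We show that the polynomials in their theorem are generated by affine functions and even powers of single variables, and we replace these powers by an arbitrary finite set of convex polynomials. We obtain a sequence of SOCP relaxations, built from sets that depend only on the generators, which is exact at a finite level for \emph{every} solvable program and recovers its least-norm solution. No SOS-convexity, Hessian condition, genericity, bounded feasible set or constraint qualification is needed. For differentiable strictly convex semi-algebraic generators, we give a necessary and sufficient condition for such a sequence to exist. Finally, we treat robust optimization with arbitrary convex polynomials.
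\end{abstract}

\subjclass[2020]{90C23; 90C25; 90C22; 14P10}
\keywords{Convex polynomial; second-order cone programming; finite convergence; semi-algebraic function; robust optimization.}

\maketitle

\section{Introduction}\label{sect:1}

We study the convex program
\[
\min_x\ \{f_0(x)\colon f_i(x)\le0,\ i=1,\dots,m\},\qquad
f_i=\max_{\omega\in\Omega_i}\Big\{h^i_0+\sum_{j=1}^{s_i}\omega_jh^i_j\Big\},
\]
where each $\Omega_i$ is compact and convex and each function under the maximum is convex. This form includes convex polynomial programs, their robust counterparts, and problems with norm regularization.

Suppose that the functions under the maximum are SOS-convex polynomials \cite{HN} and that the sets $\Omega_i$ are semidefinite representable. Chieu et al.~\cite{Chieu} showed that, under strict feasibility, the problem then reduces to a semidefinite program (SDP). Second-order cone programs (SOCP) are cheaper to solve, which led Ahmadi and Majumdar~\cite{AM} to SDSOS polynomials and Chuong et al.~\cite{CJL} to first-order SDSOS-convexity. Yang, Jiao and Lee \cite[Theorems 4.1 and 4.2]{YJL} proved the SOCP counterpart of the theorem of Chieu et al. If the functions under the maximum are first-order SDSOS-convex and the sets $\Omega_i$ are second-order cone representable, then a primal--dual pair of SOCP problems gives the optimal value and an optimal solution. They assume a closed cone condition (A1) and a strict feasibility condition (A2).

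\subsection{Motivations}
First-order SDSOS-convexity turns out to be very restrictive. It holds only for affine functions plus nonnegative combinations of the powers $x_i^{2k}$ (Proposition~\ref{prop:class}). We therefore ask whether these powers can be replaced by arbitrary convex polynomials.

The known hierarchies do not answer this question. The standard SDSOS hierarchy can fail to converge on a convex problem \cite{Josz}. The bounded degree hierarchies of \cite{CJL,DW,YJL2} converge, but their exactness results require a certificate of convexity, such as first-order SONC-convexity \cite{DW}, or a rank condition. Lasserre's SDP hierarchy converges finitely for generic Archimedean problems \cite{Nie}. It also does so for convex Archimedean problems with a Slater point and a positive definite Hessian at the minimizer, but it can fail to do so when the Hessian is singular \cite{dKL}.

The closest results to ours are due to Scheiderer. Closed convex semi-algebraic sets in the plane are second-order cone representable \cite{S21}, and so are compact convex semi-algebraic sets with Nash-smooth boundary of strictly positive curvature \cite{S25}. The curvature hypothesis excludes the points where the Hessian of a convex polynomial is singular, and an optimal solution may well be such a point.

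Our starting observation is that $\R^n$ can be partitioned into finitely many pieces such that the Hessian of a strictly convex polynomial is positive definite \emph{along} each piece. We then certify the tangent inequalities as inequalities in the point of tangency, which ranges over one piece.

\subsection{Contributions}
Our main results are the following.
\begin{itemize}
\item Let the functions under the maximum be affine functions plus nonnegative combinations of finitely many \emph{arbitrary} convex polynomials. We construct SOCP relaxations $({\rm Q}_r)$ and $(\widehat{\rm Q}_r)$ whose size is polynomial in $r$. For every solvable program, $({\rm Q}_r)$ is exact for large $r$ and yields the least-norm solution, without (A1) or (A2). The level needed depends only on the generators and the position of the solution. Under (A1), $(\widehat{\rm Q}_r)$ is exact and attained as well (Theorems~\ref{thm:value} and~\ref{thm:recover}).
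\item We determine exactly which differentiable strictly convex semi-algebraic functions can serve as generators (Theorem~\ref{thm:tight}). All those of class $C^2$ can, and some of class $C^1$ cannot.
\item A hypothesis on generators cannot be avoided. A family of convex quadratic polynomials, or of convex separable ones, has a finitely convergent SOCP hierarchy if and only if it lies in a countably generated cone of convex polynomials (Theorem~\ref{thm:nec}).
\end{itemize}
For the generators $x_i^{2k}$ the first level is exact, and we recover the theorems of \cite{YJL}. In general we do not claim that one level serves all programs, and we do not estimate the exponent in the size bound.

Section~\ref{sect:2} collects the tools we use. Section~\ref{sect:3} constructs the outer approximations, Section~\ref{sect:4} proves the exactness theorems, and Section~\ref{sect:5} applies them to robust optimization. Section~\ref{sect:6} concludes.

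\section{Notation and preliminaries}\label{sect:2}

We write $\R[x]_d$ for the real polynomials of degree at most $d$, and $\|\cdot\|$ for the Euclidean norm. For a symmetric matrix $H$, let $|H|:=\max_i\sum_j|H_{ij}|$. The matrix is \emph{diagonally dominant} if $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i$. In that case it is a nonnegative combination of the matrices $vv^T$, where $v$ runs over the vectors $e_i$ and $e_i\pm e_j$.

Throughout, $D\subseteq\R^n$ is a nonempty open convex semi-algebraic set; the main case is $D=\R^n$. For a differentiable function $g\colon D\to\R$, put
\[
T_y(x):=g(y)+\nabla g(y)^T(x-y),\qquad \Delta_g(x,y):=g(x)-T_y(x),
\]
and $\epi g:=\{(x,t)\in D\times\R\colon t\ge g(x)\}$. Recall that a differentiable convex function is $C^1$. A polynomial is \emph{SDSOS} if it is a sum of squares of polynomials with at most two terms. A polynomial $g$ is \emph{first-order SDSOS-convex} if $\Delta_g$ is SDSOS in $(x,y)$.

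\begin{definition}
A set is \emph{second-order cone representable} (SOCR in short) if it has the form
\[
E=\{z\colon \exists\,\zeta\in\R^p\ \text{such that}\ M_k(z,\zeta)\succeq0,\ k=1,\dots,N\},
\]
where the $M_k$ are affine maps into the symmetric $2\times2$ matrices. We call $N+p$ the \emph{size} of the representation. We write $E^+$ for the cone of affine functions that are nonnegative on $E$.
\end{definition}

Finite intersections, Minkowski sums, affine images and affine preimages of SOCR sets are SOCR. So are the epigraphs of $\|x\|$, $\|x\|^2$ and $x_i^{2k}$; see \cite{BN}. The next lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{lemma}\label{lem:factor}
Let $E\subseteq\R^\nu$ be a nonempty SOCR set of size $s$. Then $E^+$ and $\cl E$ are SOCR of size $O(s+\nu)$. Moreover, there are finitely many semi-algebraic maps $u_j\colon E\to\R^2$ and $v_j\colon E^+\to\R^2$ such that
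\[
\varphi(z)=\sum_j\langle u_j(z),v_j(\varphi)\rangle^2\qquad(z\in E,\ \varphi\in E^+).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of feasible pairs $(z,\zeta)$. We work in the affine hull of $Z$, and fix a relative interior point $\xi$ of $Z$. Suppose that $M_k(\xi)e=0$ with $e\ne0$. The affine function $e^TM_ke$ is nonnegative on $Z$ and zero at $\xi$, so it vanishes on $Z$. Hence $M_ke\equiv0$ on the affine hull. We may then replace $M_k$ by $(\tr M_k)I$ if $M_k(\xi)\ne0$, and by $I$ otherwise. This leaves $Z$ unchanged and makes $\xi$ strictly feasible.

By conic duality, $\varphi\in E^+$ if and only if $\varphi(z)=c+\sum_k\langle M_k(z,\zeta),Y_k\rangle$ on the affine hull, for some $c\ge0$ and $Y_k\succeq0$. This represents $E^+$. Applying it twice represents $\cl E$, which is the set of $z$ such that evaluation at $z$ lies in $(E^+)^+$. Finally, choose $\zeta$ semi-algebraically in $z$ and $(c,Y_k)$ semi-algebraically in $\varphi$, and use
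\[
c=\langle e_1,\sqrt c\,e_1\rangle^2,\qquad
\langle M,Y\rangle=\sum_{i,l=1}^2\langle M^{1/2}e_i,Y^{1/2}e_l\rangle^2.\qedhere
\]
\end{proof}

We use quantifier elimination, semi-algebraic choice and dimension theory as in \cite{BCR}. A semi-algebraic set $W\subseteq\R^\nu$ will be called \emph{regular of dimension $k$} if there is a finite list of polynomials with this property: near each of its points, $W$ is the common zero set of $\nu-k$ polynomials from the list with linearly independent gradients. Such a set is a locally closed smooth manifold. We need the following known facts.

\begin{itemize}
\item[(F1)] A semi-algebraic set $S$ of dimension $k\ge0$ contains a regular set $W$ of dimension $k$ with $\dim(S\setminus W)<k$. One takes the interior of $S$ in the nonsingular locus of its Zariski closure \cite[Sections 2.8 and 3.3]{BCR}.
\item[(F2)] The domain of a semi-algebraic map is a finite union of semi-algebraic submanifolds on each of which the map is $C^\infty$. A positive semi-algebraic function of $r\in[1,\infty)$ is at least $r^{-c}$ for some $c$ and all large $r$ \cite[Chapters 2 and 9]{BCR}.
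\item[(F3)] Let $\eta,\chi\ge0$ be continuous semi-algebraic functions on a compact semi-algebraic set $A$, with $\eta^{-1}(0)\subseteq\chi^{-1}(0)$. Then $\chi^N\le C\eta$ on $A$ for some $N$ and $C>0$. The exponent $N$ can be bounded in terms of the number of variables and the degrees of the polynomials describing $A$ and the two graphs \cite{BM}.
\end{itemize}

\section{SOCP-tight convex functions}\label{sect:3}

For a set $G$ of convex functions, let $\F(G)$ consist of all sums of an affine function and a finite nonnegative combination of members of $G$. We first identify the class used in \cite{CJL,YJL}.

\begin{proposition}\label{prop:class}
The first-order SDSOS-convex polynomials of degree at most $2d$ form the cone $\F(G_0)$, where $G_0:=\{x_i^{2k}\colon 1\le i\le n,\ 1\le k\le d\}$.
\end{proposition}

\begin{proof}
Let $f=\sum_\gamma f_\gamma x^\gamma$ and $\Delta_f=\sum_lb_l^2$, where each $b_l\neq0$ has at most two terms. As $b_l(x,x)=0$, the polynomial $b_l$ is a multiple of some $x^\alpha y^\beta-x^{\alpha'}y^{\beta'}$ with $\alpha+\beta=\alpha'+\beta'$. So $b_l^2$ is homogeneous for the grading in which $x^\alpha y^\beta$ has degree $\alpha+\beta\in\mathbb N^n$. The component of $\Delta_f$ of degree $\gamma$ is $f_\gamma\Delta_{x^\gamma}$, which is therefore nonnegative. Thus every term of $f$ is convex.

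If $\gamma_i,\gamma_j>0$ with $i\ne j$, the Hessian of $f_\gamma x^\gamma$ at $(1,\dots,1)$ has the principal minor $f_\gamma^2\gamma_i\gamma_j(1-\gamma_i-\gamma_j)$. This forces $f_\gamma=0$. A convex term $cx_i^l$ with $l\ge2$ and $c\neq0$ has $l$ even and $c>0$. Hence $f\in\F(G_0)$.

The converse follows from the identity
\[
s^{2k}-2kst^{2k-1}+(2k-1)t^{2k}=kt^{2k-2}(s-t)^2+(s^2-t^2)^2\sum_{i=0}^{k-2}(i+1)s^{2(k-2-i)}t^{2i}.\qedhere
\]
\end{proof}

For a locally closed set $M\subseteq\R^n$, put $\partial M:=\cl M\setminus M$ and
\[
M[r]:=\{y\in M\colon\|y\|\le r,\ \dist(y,\partial M)\ge1/r\}\qquad(r\ge1),
\]
where $\dist(y,\emptyset)=\infty$. These sets are compact, and they increase to $M$.

\begin{definition}\label{def:tight}
Let $g\colon D\to\R$ be differentiable and convex.
\begin{itemize}
\item[(i)] A set $E\supseteq\epi g$ is \emph{tight at} $a\in D$ if for every $z\in E$ we have $(1-\theta)(a,g(a))+\theta z\in\epi g$ for all sufficiently small $\theta>0$.
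\item[(ii)] The function $g$ is \emph{SOCP-tight} if there are a finite partition of $D$ into locally closed semi-algebraic sets $M$, a constant $c$, and SOCR sets $E_1\supseteq E_2\supseteq\cdots\supseteq\epi g$, such that $E_r$ has size $O(r^c)$ and is tight at every point of every $M[r]$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:tight}
If $E$ is tight at $a$, then $t\ge T_a(x)$ on $E$. Conversely, if $t>T_a(x)$ on $E\setminus\{(a,g(a))\}$, then $E$ is tight at $a$, because $g$ is differentiable.

In (ii), countably many sets must account for all points of $D$. Polyhedra cannot do this even for $g(x)=x^2$, since a polyhedron containing $\epi g$ is tight at only finitely many points.
\end{remark}

\begin{definition}
A \emph{null arc} of $g$ is a $C^\infty$ curve $y(\tau)$ in $D$, defined on an open interval, such that $p(\tau):=\nabla g(y(\tau))$ is $C^\infty$ and
\[
\dot y(\tau)\ne0,\qquad\dot p(\tau)^T\dot y(\tau)=0\qquad\text{for all }\tau.
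\]
\end{definition}

\begin{theorem}\label{thm:tight}
Let $g\colon D\to\R$ be differentiable, strictly convex and semi-algebraic. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] The function $g$ has no null arc.
\item[\rm(b)] The function $g$ is SOCP-tight.
\item[\rm(c)] There are countably many SOCR sets containing $\epi g$ such that each inequality $t\ge T_a(x)$, $a\in D$, is valid on one of them.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first is a local certificate of nonnegativity. It combines the integral Taylor remainder, as used in \cite{HN}, with Scheiderer's idea of writing a positive definite remainder as a positively weighted sum of squared differences \cite[Lemma 3.12]{S25}.

\begin{lemma}\label{lem:cert}
Let $W\subseteq\R^\nu$ be regular and let $Q_0\in\R[w]_2$. Suppose that $w_0\in W$ is a critical point of $Q_0|_W$ with positive definite Hessian. Then there are neighborhoods $U$ of $w_0$ in $W$ and $\mathcal N$ of $Q_0$ in $\R[w]_2$, and an SOCR set $\mathcal S\subseteq\R[w]_2$, such that
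\begin{itemize}
\item[\rm(i)] every $Q\in\mathcal S$ is nonnegative on $U$;
\item[\rm(ii)] if $Q\in\mathcal N$ and $Q|_W$ has a critical point $w'\in U$ with $Q(w')\ge0$, then $Q\in\mathcal S$.
\end{itemize}
The size of $\mathcal S$ is bounded in terms of $W$ alone.
\end{lemma}

\begin{proof}
Let $F=(F_1,\dots,F_{\nu-k})$ be local equations of $W$ at $w_0$ from the given list. For $w'$ near $w_0$, let $\mu(Q,w')$ be the least-squares solution of $\nabla Q(w')=\sum_i\mu_i\nabla F_i(w')$. It is continuous in $(Q,w')$, and it is an exact solution when $w'$ is critical for $Q|_W$. Put $\mu_0:=\mu(Q_0,w_0)$ and
\[
P_{Q,\mu}:=Q-\mu^TF+C\|F\|^2.
\]
The Hessian of $Q_0-\mu_0^TF$ at $w_0$ is positive definite on the kernel of the Jacobian of $F$. So we can fix $C$ with $\nabla^2P_{Q_0,\mu_0}(w_0)\succ0$. After an affine change of coordinates, $w_0=0$ and this Hessian is $2I$. The degree of $P_{Q,\mu}$ is at most a number $e$ depending only on $W$.

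For $P:=P_{Q,\mu(Q,w')}$, define
\[
H(w):=\int_0^1(1-\tau)\nabla^2P\big(w'+\tau(w-w')\big)\,d\tau=\sum_{|\beta|\le e}H_\beta w^\beta .
\]
The matrices $H_\beta$ are continuous in $(Q,w')$, and $H_0=I$ at $(Q_0,0)$. Hence we can choose $\mathcal N$ and $\delta>0$ such that $F$ defines $W$ in the cube $\|w\|_\infty<\delta$ and
\[
|H_0-I|+\kappa\le1,\qquad\text{where }\kappa:=\sum_{\beta\ne0}\delta^{|\beta|}|H_\beta|,
\]
for all $Q\in\mathcal N$ and all $w'$ in this cube. Let $U$ be the intersection of $W$ with the cube. We have
\begin{equation}\label{eq:dd}
H(w)=(H_0-\kappa I)+\frac12\sum_{\beta\ne0}\ \sum_{\epsilon=\pm1}\big(\delta^{|\beta|}+\epsilon w^\beta\big)\big(|H_\beta|I+\epsilon H_\beta\big),
\end{equation}
and the matrices $H_0-\kappa I$ and $|H_\beta|I\pm H_\beta$ are diagonally dominant.

Let $\mathcal T$ be the cone of all sums $\sum_{\pi,v}\pi(w)\,q_{\pi,v}(v^Tw)$. Here $\pi$ runs over $1$ and $\delta^{|\beta|}\pm w^\beta$ with $0<|\beta|\le e$, the vector $v$ runs over $e_i$ and $e_i\pm e_j$, and each $q_{\pi,v}$ is a nonnegative univariate polynomial of degree at most two. Each $q_{\pi,v}$ is given by a positive semidefinite $2\times2$ matrix. Therefore
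\[
\mathcal S:=\{Q\in\R[w]_2\colon P_{Q,\mu}\in\mathcal T\text{ for some }\mu\}
\]
is SOCR of bounded size. Members of $\mathcal T$ are nonnegative on the cube and $F=0$ on $U$, which gives (i). Under the hypothesis of (ii), $P(w')=Q(w')\ge0$ and $\nabla P(w')=0$. By Taylor's formula and \eqref{eq:dd},
\[
P(w)=Q(w')+(w-w')^TH(w)(w-w')\in\mathcal T.\qedhere
\]
\end{proof}

Now let $g$ be as in Theorem~\ref{thm:tight}. We record its tangent planes by the map
\[
\Phi(y):=\big(y,\ \nabla g(y),\ g(y)-y^T\nabla g(y)\big),
\]
which is a semi-algebraic homeomorphism of $D$ onto a set $\Gamma\subseteq\R^{2n+1}$. For $z=(x,t)$ and $w=(y,p,q)$, put
\[
\Lambda_z(w):=t-p^Tx-q .
\]
Then $\Lambda_z(\Phi(y))=t-T_y(x)$, so $\Lambda_z\ge0$ on $\Gamma$ whenever $z\in\epi g$. Along a smooth curve $w(\tau)$ in $\Gamma$ we have $\dot q=-y^T\dot p$, and so $\frac{d}{d\tau}\Lambda_z(w)=\dot p^T(y-x)$. If $w(0)=\Phi(a)$ and $z_0=(a,g(a))$, it follows that
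\begin{equation}\label{eq:second}
\frac{d}{d\tau}\Big|_{\tau=0}\Lambda_{z_0}(w(\tau))=0,\qquad
\frac{d^2}{d\tau^2}\Big|_{\tau=0}\Lambda_{z_0}(w(\tau))=\dot p(0)^T\dot y(0).
\end{equation}
In particular, the quadratic form $B(\dot y,\dot p,\dot q):=\dot p^T\dot y$ is positive semidefinite on the tangent spaces of every regular set $W\subseteq\Gamma$. The next lemma assumes nothing about the curvature of $g$ transversally to $W$.

\begin{lemma}\label{lem:local}
Let $W\subseteq\Gamma$ be regular, and let $B$ be positive definite on the tangent space of $W$ at $w_0=\Phi(a)$. Then some SOCR set $E\supseteq\epi g$ is tight at all points of $\Phi^{-1}(W)$ near $a$. Its size is bounded in terms of $g$ and $W$ alone.
\end{lemma}

\begin{proof}
Let $z_0:=(a,g(a))$. For a large constant $C>0$, consider the polynomials
\[
Q_1(w):=\Lambda_{z_0}(w),\qquad Q_2(w):=C\Lambda_{z_0}(w)-\|a-y\|^2 .
\]
By \eqref{eq:second}, both satisfy the hypothesis of Lemma~\ref{lem:cert} at $w_0$. Let $U_i,\mathcal N_i,\mathcal S_i$, $i=1,2$, be the resulting sets. Let $U_0\subseteq U_1\cap U_2$ be the intersection of $W$ with a small closed ball around $w_0$. Let $A$ be the intersection of $\epi g$ with the closed ball of small radius $\rho$ around $z_0$. Both sets are compact.

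\emph{Step 1: certificates near $z_0$.} For $z=(x,t)\in A$, define
\[
\eta(z):=\min_{w\in U_0}\Lambda_z(w),\qquad
\chi(z):=\max\Big\{0,\ \max_{w\in U_0}\big(\|x-y\|^2-C\Lambda_z(w)\big)\Big\}.
\]
These functions are nonnegative, continuous and semi-algebraic. Take $\rho$ so small that $C\Lambda_z-\|x-y\|^2\in\mathcal N_2$ for all $z\in A$.

We claim that $\eta(z)=0$ implies $\chi(z)=0$. Suppose that $\Lambda_z(w')=0$ with $w'=\Phi(y')\in U_0$. Then $x=y'$, by strict convexity. So $w'$ minimizes both $\Lambda_z$ and $\|x-y\|^2$ on $W$. It is therefore a critical point of $C\Lambda_z-\|x-y\|^2$ on $W$, with value zero. By Lemma~\ref{lem:cert}, this polynomial lies in $\mathcal S_2$ and is nonnegative on $U_0$. The claim follows.

In particular, $\eta(z_0)=\chi(z_0)=0$. The polynomials
\[
\Lambda_z-\eta(z)\qquad\text{and}\qquad C\Lambda_z-\|x-y\|^2+\chi(z)
\]
are nonnegative on $U_0$, and they tend to $Q_1$ and $Q_2$ as $z\to z_0$. Now $w_0$ is a strict local minimizer of $Q_1|_W$ and $Q_2|_W$. After decreasing $\rho$, the two polynomials therefore lie in $\mathcal N_1$ and $\mathcal N_2$, and each has a local minimizer on $W$ that belongs to $U_0$. By Lemma~\ref{lem:cert}(ii), they lie in $\mathcal S_1$ and $\mathcal S_2$ for all $z\in A$.

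By the claim and (F3), there are $N$ and $C'>0$ with $\chi^{2^N}\le C'\eta$ on $A$. The set $A$ and the graphs of $\eta$ and $\chi$ are defined by fixed first-order formulas, in which $a$, $C$ and the two radii are parameters. By quantifier elimination and (F3), $N$ is bounded in terms of $g$ and $W$.

\emph{Step 2: an SOCR set containing $A$.} Let $E'$ be the set of $z=(x,t)$ for which there are real numbers $\eta,\chi,s$ with
\begin{gather*}
\chi^{2^N}\le C'\eta,\qquad\|x\|^2\le s,\\
\Lambda_z-\eta\in\mathcal S_1,\qquad C\Lambda_z-s+2x^Ty-\|y\|^2+\chi\in\mathcal S_2 .
\end{gather*}
The last two polynomials in $w$ depend affinely on $(z,\eta,\chi,s)$. So $E'$ is SOCR of bounded size, and $A\subseteq E'$ by Step~1. For $z\in E'$ and $w\in U_0$, we have
\[
\Lambda_z(w)\ge\eta\ge0,\qquad\|x-y\|^2\le C\Lambda_z(w)+\chi .
\]
If $\Lambda_z(w)=0$, then $\eta=\chi=0$, and hence $x=y$ and $t=g(y)$. Thus
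\begin{equation}\label{eq:exposed}
t\ge T_y(x),\quad\text{with equality only if }(x,t)=(y,g(y)),
\end{equation}
whenever $(x,t)\in E'$ and $\Phi(y)\in U_0$.

\emph{Step 3: the rest of the epigraph.} By strict convexity, $t-T_a(x)>0$ on the compact set $\{z\in\epi g\colon\|z-z_0\|=\rho\}$. So $t-T_a(x)\ge\varepsilon\|x-a\|$ on this set for some $\varepsilon>0$. By convexity, the same inequality holds on $\epi g\setminus A$. Put
\[
R:=\{(\xi,\tau)\colon\tau-\nabla g(a)^T\xi\ge\varepsilon\|\xi\|\},\qquad E:=E'+R .
\]
Then $E$ is SOCR of bounded size, and $\epi g\subseteq A\cup(z_0+R)\subseteq E$. If $\|\nabla g(y)-\nabla g(a)\|<\varepsilon$, then $\tau-\nabla g(y)^T\xi>0$ on $R\setminus\{0\}$. Hence \eqref{eq:exposed} holds on all of $E$, for every $y\in\Phi^{-1}(W)$ near $a$. By Remark~\ref{rem:tight}, $E$ is tight at these points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
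(a)$\Rightarrow$(b). Let $W\subseteq\Gamma$ be regular of dimension $k$. Let $W'$ be the set of points where $B$ is singular on the tangent space of $W$. It is semi-algebraic and closed in $W$, and it is empty if $k=0$.

Suppose that $\dim W'=k\ge1$. Then $B$ has constant rank less than $k$ on a nonempty open subset of $W$. Locally, its kernel contains a nowhere zero smooth vector field. An integral curve $w(\tau)$ of this field is nonconstant and satisfies $\dot p^T\dot y=0$. Since $w=\Phi(y)$, the curve $y(\tau)$ is nonconstant too. Its restriction to a subinterval is a null arc, contrary to (a). So $\dim W'<k$.

By (F1) and induction on dimension, $\Gamma$ is a finite disjoint union of regular sets $W$ on whose tangent spaces $B$ is positive definite. The sets $M=\Phi^{-1}(W)$ form the required partition of $D$.

Fix one piece $M$, and let $s$ be the size bound of Lemma~\ref{lem:local}. For real $r\ge1$, let $\varrho(r)$ be the supremum of all $\varrho\in(0,1]$ with the following property: for each $a\in M[r]$, some SOCR set of size at most $s$ contains $\epi g$ and is tight at every $y\in M$ with $\|y-a\|\le\varrho$. Lemma~\ref{lem:local} and the compactness of $M[r]$ give $\varrho(r)>0$. Representations of size at most $s$ are described by finitely many real coefficients, and tightness is a first-order condition. So the nonincreasing function $\varrho$ is semi-algebraic. By (F2), $1/\varrho(r)$ is bounded by a polynomial in $r$.

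Cover $M[r]$ by $O((r/\varrho(r))^n)$ balls of radius $\varrho(r)/2$ with centers in $M[r]$, and intersect the corresponding SOCR sets. The intersection has size polynomial in $r$ and is tight on $M[r]$. Let $E_r$ be the intersection of these sets over all pieces $M$ and all levels $1,\dots,r$. This proves (b).

(b)$\Rightarrow$(c). This follows from Remark~\ref{rem:tight}.

(c)$\Rightarrow$(a). For one of the sets $E$, let $Y$ be the semi-algebraic set of $y\in D$ such that $t\ge T_y(x)$ on $E$. Lemma~\ref{lem:factor} gives semi-algebraic maps $u_j,v_j\colon Y\to\R^2$ with
\[
\Delta_g(x,y)=\sum_j\langle u_j(x),v_j(y)\rangle^2\qquad(x,y\in Y).
\]
By (F2), $D$ is a countable union of submanifolds, each carrying such a factorization with smooth factors.

Suppose that $y(\tau)$ is a null arc. A submanifold is a countable union of compact sets. By Baire's theorem, some subarc lies in one of these submanifolds. Write $u_j(\tau)$ and $v_j(\tau)$ for the factors along it. After shrinking the interval, each of them is identically zero or nowhere zero.

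From $\Delta_g(y,y)=0$ we get $\langle u_j,v_j\rangle=0$. Then \eqref{eq:second} gives $2\sum_j\langle u_j,\dot v_j\rangle^2=\dot p^T\dot y=0$. If $u_j$ and $v_j$ are nonzero, then $v_j$ and $\dot v_j$ are orthogonal to the same nonzero vector of $\R^2$. So the line spanned by $v_j$ is constant. In every case $\langle u_j(\tau),v_j(\tau')\rangle=0$ for all $\tau,\tau'$. Hence $\Delta_g(y(\tau),y(\tau'))=0$, which contradicts strict convexity.
\end{proof}

\begin{corollary}\label{cor:poly}
Every strictly convex semi-algebraic $C^2$ function on $D$ is SOCP-tight. Every convex polynomial on $\R^n$ is SOCP-tight.
\end{corollary}

\begin{proof}
On a null arc of a convex $C^2$ function, $\dot y^T\nabla^2g(y)\dot y=0$. As the Hessian is positive semidefinite, $\dot p=\nabla^2g(y)\dot y=0$. This is impossible if $g$ is strictly convex, since $\nabla g$ is then injective.

Let $g$ be a convex polynomial. If $g$ is affine on a segment, then it is affine on the whole line. The direction of this line then belongs to the lineality space $L$ of $g$ \cite[Theorem 8.8]{Rock}. So $g|_{L^\perp}$ is strictly convex, and $g(x)=g(\Pi x)+b^Tx$ for some $b$, where $\Pi$ is the orthogonal projection onto $L^\perp$. The case $L=\R^n$ is trivial. Otherwise, apply the first assertion to $g|_{L^\perp}$. Pull back the partition by $\Pi$, and the sets $E_r$ by $(x,t)\mapsto(\Pi x,t-b^Tx)$.
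\end{proof}

The $C^2$ hypothesis cannot be weakened to $C^1$. The next example uses the extension formula of \cite{ALM} and the proximal average \cite{BGLW}. It was suggested by the convex bodies around the rational normal quartic that occur in \cite{CM}.

\begin{example}\label{ex:null}
For $|s|\le1$, let $a(s):=(s,s^2,s^3)$ and $b(s):=(4s^3,-6s^2,4s)$. Then $b(s)=Ja(s)$ for a symmetric invertible matrix $J$. The affine functions $l_s(x):=b(s)^Tx-s^4$ satisfy $l_s(a(\tau))=\tau^4-(s-\tau)^4$. By Young's inequality, there is $C>0$ with
\[
l_s(x)-l_\tau(x)=-(s-\tau)^4+(b(s)-b(\tau))^T(x-a(\tau))\le C\|x-a(\tau)\|^{4/3}.
\]
Let $g_1$ be the convex envelope of the continuous superlinear function
\[
\psi(x):=\min_{|\tau|\le1}\big\{l_\tau(x)+C\|x-a(\tau)\|^{4/3}\big\}.
\]
Then $g_1\ge l_s$ with equality at $a(s)$, so $b(s)\in\partial g_1(a(s))$. Each $x$ is a convex combination $\sum_i\theta_ix^i$ with $\theta_1>0$ and $g_1(x)=\sum_i\theta_i\psi(x^i)$. Varying $x^1$ while keeping its minimizing $\tau$ fixed gives a differentiable majorant of $g_1$ that touches it at $x$. So $g_1$ is differentiable. It is also superlinear. Consequently $g_2(x):=g_1^*(Jx)$, where $g_1^*$ is the conjugate, is finite and strictly convex, and $b(s)\in\partial g_2(a(s))$. Put
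\[
g(x):=\min_{x^1+x^2=2x}\Big\{\tfrac12g_1(x^1)+\tfrac12g_2(x^2)+\tfrac18\|x^1-x^2\|^2\Big\}.
\]
This function is convex and semi-algebraic on $\R^3$. Fixing an optimal $x^2$ gives a touching differentiable majorant, so $g$ is differentiable. The expression in braces is strictly convex in $(x^1,x^2)$ and the minimum is attained, so $g$ is strictly convex. Adding the subgradient inequalities of $g_1$ and $g_2$ gives $\nabla g(a(s))=b(s)$. Since $\dot a^T\dot b=12s^2-24s^2+12s^2=0$, the curve $a$ is a null arc. Thus $g$ fails even condition (c).
\end{example}

\section{Exact SOCP relaxations for convex semi-algebraic programs}\label{sect:4}

Fix a nonempty finite set $G=\{g_1,\dots,g_k\}$ of SOCP-tight functions on $D$. By Corollary~\ref{cor:poly}, we may take $D=\R^n$ and any convex polynomials. Fix sets $E_{j,r}\supseteq\epi g_j$ as in Definition~\ref{def:tight}. For $a\in D$, let $r(a)$ be the least $r$ such that $E_{1,r},\dots,E_{k,r}$ are all tight at $a$. If $M_j$ is the piece containing $a$ in the partition for $g_j$, then
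\begin{equation}\label{eq:level}
r(a)\le\Big\lceil\max\big\{1,\ \|a\|,\ \max_j\dist(a,\partial M_j)^{-1}\big\}\Big\rceil .
\end{equation}

After these choices have been made, consider any problem
\begin{equation}\label{P}
f_*:=\inf_{x\in D}\{f_0(x)\colon f_i(x)\le0,\ i=1,\dots,m\},\tag{P}
\end{equation}
where $f_i=\max_{\omega\in\Omega_i}h^i_\omega$ and $h^i_\omega:=h^i_0+\sum_{j=1}^{s_i}\omega_jh^i_j$ for $i=0,\dots,m$. We assume that
\begin{itemize}
\item[(i)] $h^i_\omega\in\F(G)$ for every $\omega\in\Omega_i$;
\item[(ii)] each $\Omega_i$ is a nonempty compact SOCR set;
\item[(iii)] $f_*$ is finite.
\end{itemize}
By Proposition~\ref{prop:class}, the programs of \cite{YJL} correspond to $G=G_0$.

\subsection{Computing the optimal value of the problem~\eqref{P}}
Let $C_i:=\R_+(\{1\}\times\Omega_i)$. This is the dual cone of $\Omega_i^+$, so it is SOCR by Lemma~\ref{lem:factor}. For $\lambda=(\lambda^0,\dots,\lambda^m)$ with $\lambda^i\in C_i$ and $\lambda^0_0=1$, put
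\[
L_\lambda:=\sum_{i=0}^m\sum_{j=0}^{s_i}\lambda^i_jh^i_j\in\F(G).
\]
We replace the cone of SDSOS polynomials by
\[
\K_r:=\Big\{x\mapsto\sum_{j=1}^k\varphi_j(x,g_j(x))\ \colon\ \varphi_j\in E_{j,r}^+\Big\}.
\]
This is an SOCR cone of nonnegative functions, and it does not depend on \eqref{P}. The first relaxation is
\begin{equation}\label{Qhat}
\sup_{\gamma,\lambda}\big\{\gamma\colon L_\lambda-\gamma\in\K_r,\ \ \lambda^0_0=1,\ \ \lambda^i\in C_i,\ i=0,\dots,m\big\}.\tag{$\widehat{\rm Q}_r$}
\end{equation}

For the moment relaxation, let $\ell$ range over the linear functionals on the span of $1$, the coordinate functions, the $g_j$ and the $h^i_j$. Put
\[
x_\ell:=(\ell(x_1),\dots,\ell(x_n)),\qquad\sigma_i(\ell):=\max_{\omega\in\Omega_i}\ell(h^i_\omega).
\]
The second relaxation is
\begin{equation}\label{Q}
\begin{aligned}
\inf_\ell\quad&\sigma_0(\ell)\\
\text{s.t.}\quad&\ell(1)=1,\qquad\sigma_i(\ell)\le0,\quad i=1,\dots,m,\\
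&(x_\ell,\ell(g_j))\in E_{j,r},\quad j=1,\dots,k.
\end{aligned}\tag{${\rm Q}_r$}
\end{equation}
The inequality $\sigma_i(\ell)\le\tau$ says that $\omega\mapsto\tau-\ell(h^i_\omega)$ belongs to $\Omega_i^+$. By Lemma~\ref{lem:factor}, both relaxations are SOCP problems of size polynomial in $r$. The reduction to a strictly feasible system in that lemma is what makes (A2) unnecessary.

A feasible $\ell$ is nonnegative on $\K_r$ and satisfies $\ell(L_\lambda)\le\sigma_0(\ell)$. Evaluation at a feasible point $x$ of \eqref{P} is feasible for \eqref{Q}, with value $f_0(x)$. Hence
\begin{equation}\label{eq:weak}
\sup\eqref{Qhat}\le\inf\eqref{Q}\le f_* .
\end{equation}

We call $\lambda$ a \emph{Lagrange multiplier} if $L_\lambda\ge f_*$ on $D$.

\begin{remark}\label{rem:A1}
Let $D=\R^n$. Assumption (A1) of \cite{YJL} says that the union of the sets $\epi(\sum_{i=1}^m\tau_ih^i_{\omega^i})^*$ over all $\tau_i\ge0$ and $\omega^i\in\Omega_i$ is closed. It implies that a Lagrange multiplier exists. Indeed, under (A1) the robust Farkas lemma (\cite{JL}; see also \cite[Lemma 4.1]{YJL}) gives $\tau_i\ge0$ and $\omega^i\in\Omega_i$ with $f_0+\sum_{i=1}^m\tau_ih^i_{\omega^i}\ge f_*$ on $\R^n$. The minimax theorem on the compact convex set $\Omega_0$ then allows us to replace $f_0$ by a single $h^0_{\omega^0}$.
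\end{remark}

The following local inequality takes the place of the Jensen inequality of \cite{CJL}.

\begin{lemma}\label{lem:jensen}
Let $a\in D$ and $r\ge r(a)$, and let $\ell$ be feasible for \eqref{Q}. For all sufficiently small $\theta>0$, the point $a_\theta:=(1-\theta)a+\theta x_\ell$ lies in $D$ and
\[
f_i(a_\theta)\le(1-\theta)f_i(a)+\theta\sigma_i(\ell),\qquad i=0,\dots,m.
\]
\end{lemma}

\begin{proof}
Since $G$ is finite, tightness gives $a_\theta\in D$ and
\[
h(a_\theta)\le(1-\theta)h(a)+\theta\ell(h)
\]
for all $h\in G$ simultaneously, once $\theta$ is small. Equality holds for affine $h$. So the inequality holds for all $h\in\F(G)$. Take $h=h^i_\omega$ and maximize over $\omega\in\Omega_i$.
\end{proof}

\begin{theorem}[\textbf{Exact relaxation}]\label{thm:value}\leavevmode
\begin{itemize}
\item[\rm(i)] If \eqref{P} has an optimal solution $a$, then
\[
\min\eqref{P}=\min\eqref{Q}\qquad\text{for all }r\ge r(a).
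\]
If a Lagrange multiplier also exists, this value equals $\max\eqref{Qhat}$.
\item[\rm(ii)] Let $D=\R^n$ and let $G$ consist of convex polynomials. Whether or not $f_*$ is attained,
\[
\inf\eqref{P}=\max\eqref{Qhat}=\inf\eqref{Q}\qquad\text{for all large }r
\]
if and only if a Lagrange multiplier exists. In particular, this holds under {\rm(A1)}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\ell$ be feasible for \eqref{Q}. By Lemma~\ref{lem:jensen}, $a_\theta$ is feasible for \eqref{P} when $\theta>0$ is small, and
\begin{equation}\label{eq:chain}
f_*\le f_0(a_\theta)\le(1-\theta)f_*+\theta\sigma_0(\ell).
\end{equation}
So $\sigma_0(\ell)\ge f_*$. Evaluation at $a$ attains this bound.

Let $\lambda$ be a Lagrange multiplier. Since $L_\lambda(a)\le f_0(a)=f_*$, the point $a$ minimizes $L_\lambda$ on the open set $D$. Thus $\nabla L_\lambda(a)=0$. Write $L_\lambda$ as an affine function plus $\sum_j\alpha_jg_j$ with $\alpha_j\ge0$. Then
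\begin{equation}\label{eq:lag}
L_\lambda-f_*=\big(L_\lambda(a)-f_*\big)+\sum_j\alpha_j\Delta_{g_j}(\cdot,a).
\end{equation}
By Remark~\ref{rem:tight}, the right-hand side lies in $\K_r$. So $(f_*,\lambda)$ is feasible for \eqref{Qhat}, and it is optimal by \eqref{eq:weak}.

(ii) If $\lambda$ is a Lagrange multiplier, the convex polynomial $L_\lambda$ is bounded below. It therefore attains its minimum at some $a\in\R^n$ \cite{BK}. Now \eqref{eq:lag} and \eqref{eq:weak} give the equalities for $r\ge r(a)$. Conversely, if $(f_*,\lambda)$ is feasible for \eqref{Qhat}, then $\lambda$ is a Lagrange multiplier. The last assertion follows from Remark~\ref{rem:A1}.
\end{proof}

\subsection{Recovering optimal solutions}
When $D=\R^n$, the solution set of \eqref{P} is closed and convex. If it is nonempty, it has a unique element of least norm.

\begin{theorem}\label{thm:recover}
Let $a$ be an optimal solution of \eqref{P} of least norm, and let $r\ge r(a)$. Then $a$ is the unique element of least norm of the SOCR set
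\[
X_r:=\{x_\ell\colon\ell\text{ is an optimal solution of \eqref{Q}}\}.
\]
If $a$ is the only optimal solution of \eqref{P}, then $X_r=\{a\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:value}(i), evaluation at $a$ is optimal for \eqref{Q}, so $a\in X_r$. Let $\ell$ be any optimal solution. By \eqref{eq:chain}, $a_\theta$ is optimal for \eqref{P} for some $\theta\in(0,1)$. If $a$ is the only optimal solution, this gives $x_\ell=a$. In general,
\[
\|a\|^2\le\|a_\theta\|^2=(1-\theta)\|a\|^2+\theta\|x_\ell\|^2-\theta(1-\theta)\|x_\ell-a\|^2 .
\]
Hence $\|x_\ell\|>\|a\|$ unless $x_\ell=a$.
\end{proof}

Thus a second SOCP problem, minimizing the norm over $X_r$, finds the solution. The level need not be known in advance. By \eqref{eq:weak}, one may stop as soon as the computed point is feasible for \eqref{P} and its objective value equals $\inf\eqref{Q}$. This happens at level $r(a)$ at the latest.

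\begin{remark}\label{rem:source}
For $G=G_0$ we can take $E_{j,r}=\epi g_j$. Then $r(a)=1$ for all $a$, and Lemma~\ref{lem:jensen} holds with $\theta=1$. So $({\rm Q}_1)$ is always exact, and each of its optimal solutions gives an optimal solution of \eqref{P}.

In this case $\K_1$ consists of nonnegative first-order SDSOS-convex polynomials, which are SDSOS by \cite[Proposition 5.3]{CJL}. Also, by the Jensen inequality \cite[Proposition 6.1]{CJL}, each feasible point of the moment problem of \cite{YJL} gives a feasible point of $({\rm Q}_1)$ with no larger value. Together with weak duality and the feasibility of point evaluations under (A2), this recovers \cite[Theorems 4.1 and 4.2]{YJL}.
\end{remark}

\subsection{An illustrative example}
The next example shows why we ask for tightness, and not only for valid tangent inequalities.

\begin{example}
Let $D=(-\frac12,\frac12)^2$ and $g(x)=x_1^2+\nu(x)^4$, where $\nu(x)=x_2-x_1^2$. The Hessian
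\[
\nabla^2g=(2-8\nu^3)e_1e_1^T+12\nu^2\,\nabla\nu\nabla\nu^T
\]
is positive definite off the parabola $M=\{x\in D\colon\nu(x)=0\}$. On $M$ it is singular, but it is positive on the tangent vector $(1,2x_1)$. For $|\alpha|<\frac12$, consider
\[
\min_{x\in D}\big\{|x_1|+x_2\colon g(x)-2\alpha x_1+\alpha^2\le0\big\}.
\]
The only feasible point is $a=(\alpha,\alpha^2)\in M$. No Lagrange multiplier exists, because $\partial L_\lambda/\partial x_2(a)=1$ for all $\lambda$.

The set $\{t\ge x_1^2\}$ contains $\epi g$ and satisfies all tangent inequalities along $M$. Yet the relaxation built on it is unbounded below. On the other hand, take
\[
E=\{(x,t)\colon\exists\,s\ge x_1^2\text{ with }t\ge s+(x_2-s)^4\}.
\]
The relaxed constraint becomes $(s-x_1^2)+(x_1-\alpha)^2+(x_2-s)^4\le0$, which forces $x=a$. The set $E$ is tight along $M$, and its relaxation returns $a$ and the value $|\alpha|+\alpha^2$ for every $\alpha$.
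\end{example}

\subsection{The role of the generators}
One might hope for cones $\K_r$ that serve all convex polynomials of a given degree. We show that this is impossible. Factorization arguments were used against a single SOCR representation by Fawzi~\cite{Fawzi} and Averkov~\cite{Ave}; here we need to exclude a whole sequence.

\begin{theorem}\label{thm:nec}
Let $\mathcal H\subseteq\R[x]_{2d}$ be a set of convex polynomials. Consider the following statements.
\begin{itemize}
\item[\rm(a)] $\mathcal H\subseteq\F(G)$ for a countable set $G\subseteq\R[x]_{2d}$ of convex polynomials.
\item[\rm(b)] There are countably many SOCR cones $\K$ of nonnegative polynomials with the following property. Whenever $f\in\mathcal H$ and $f-c^Tx$ is bounded below, one of them satisfies
\[
\sup\{\gamma\colon f-c^Tx-\gamma\in\K\}=\inf_x\big(f(x)-c^Tx\big).
\]
\end{itemize}
Then {\rm(a)} implies {\rm(b)}. The converse holds if all members of $\mathcal H$ are quadratic, or if all are separable.
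\end{theorem}

\begin{proof}
For (a)$\Rightarrow$(b), apply Theorem~\ref{thm:value}(ii) with $m=0$ to each finite subset of $G$.

Assume (b). By Lemma~\ref{lem:factor}, we may replace the cones by their closures. Taking $c=\nabla f(a)$, we see that each $\Delta_f(\cdot,a)$ with $f\in\mathcal H$ and $a\in\R^n$ lies in one of them. Evaluation at any $x$ belongs to $\K^+$. So Lemma~\ref{lem:factor} gives countably many semi-algebraic maps $v_j\colon\R^n\to\R^2$ such that each $\Delta_f(x,a)$ is a finite sum $\sum_j\langle u_j,v_j(x)\rangle^2$. The vectors $u_j$ depend on $(f,a)$, and $\langle u_j,v_j(a)\rangle=0$.

Suppose that every $v_j$ is smooth near $a$, and is either nonzero at $a$ or identically zero near $a$. Then, for $x$ near $a$,
\begin{equation}\label{eq:det}
\Delta_f(x,a)=\sum_{j\colon v_j(a)\ne0}c_j\det\big(v_j(a),v_j(x)\big)^2,\qquad c_j\ge0,
\end{equation}
where the sum is finite.

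In the quadratic case, fix one such $a$; almost every point will do. Let $b_j$ be the gradient of $\det(v_j(a),v_j(\cdot))$ at $a$. By \eqref{eq:det}, $\nabla^2f=2\sum_jc_jb_jb_j^T$. So (a) holds with the generators $(b_j^Tx)^2$.

In the separable case, restrict $x$ and $a$ to each coordinate axis in turn. This reduces the claim to $n=1$. Outside a countable set $A\subseteq\R$, the condition for \eqref{eq:det} holds, and each $\det(v_j,v_j')$ is either nonzero at $a$ or identically zero near $a$. Let $a\notin A$ and $f''(a)=0$. By \eqref{eq:det}, $\det(v_j,v_j')$ vanishes at $a$, and hence near $a$, whenever $c_j>0$. These $v_j$ span constant lines near $a$. So $\Delta_f(\cdot,a)$ vanishes near $a$, and $f$ is affine.

For nonaffine $f\in\mathcal H$ we can therefore write $f''=\pi^2q$, where $\pi$ is monic with all roots in $A$, and $q>0$ on $\R$. The polynomial $q$ is interior to the cone of nonnegative polynomials of degree at most $\deg q$. So it is a convex combination of polynomials $q_l$ in this cone with rational coefficients. There are only countably many possible products $\pi^2q_l$. Integrating each of them twice gives the generators.
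\end{proof}

For instance, (b) fails for $\{(x_1-\theta x_2)^2\colon\theta\in\R\}$ and for $\{(x-\theta)^4\colon\theta\in\R\}$. Modulo affine functions, each family spans uncountably many extreme rays of the cone of convex polynomials. Both families consist of SOS-convex polynomials.

\section{Applications to robust optimization}\label{sect:5}

Consider the robust problem
\begin{equation}\label{RP}
\inf_{x\in\R^n}\Big\{f_0(x)\colon g_i^{(0)}(x)+\sum_{j=1}^{s_i}u^{(j)}g_i^{(j)}(x)\le0\quad\forall u\in\mathcal U_i,\ i=1,\dots,m\Big\}.\tag{RP}
\end{equation}
Here $f_0$ and $g_i^{(0)},\dots,g_i^{(t_i)}$ are convex polynomials, and the remaining $g_i^{(j)}$ are affine. Each $\mathcal U_i\subseteq\R_+^{t_i}\times\R^{s_i-t_i}$ is a nonempty compact SOCR set. This includes the problem of \cite[Corollary 5.1]{YJL}, where the polynomials had to be first-order SDSOS-convex.

Let $G$ consist of $f_0$ and the $g_i^{(j)}$ with $j\le t_i$. Then \eqref{RP} is an instance of \eqref{P}, with $\Omega_i=\mathcal U_i$ for $i\ge1$ and with $\Omega_0$ a point.

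\begin{corollary}\label{cor:robust}
Suppose that the optimal value of \eqref{RP} is finite.
\begin{itemize}
\item[\rm(i)] Under {\rm(A1)}, $\inf\eqref{RP}=\max\eqref{Qhat}=\inf\eqref{Q}$ for all large $r$.
\item[\rm(ii)] Suppose that \eqref{RP} is solvable, and let $a$ be its least-norm solution. For $r\ge r(a)$, we have $\min\eqref{RP}=\min\eqref{Q}$, and $a$ is the least-norm element of $X_r$.
\item[\rm(iii)] If every $\mathcal U_i$ is a polytope, then \eqref{RP} is solvable. In particular, {\rm(ii)} applies to every convex polynomial program with finite optimal value.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Corollary~\ref{cor:poly} and Theorems~\ref{thm:value} and~\ref{thm:recover}. In (iii), the feasible set is defined by finitely many convex polynomial inequalities, one for each vertex. A convex polynomial that is bounded below on a nonempty set of this kind attains its minimum there \cite{BK}.
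\end{proof}

\begin{remark}
The sets $E_{j,r}$ and the bound \eqref{eq:level} remain valid if the uncertainty sets are changed, or if affine functions are added to the objective and the constraints.

The sign restriction on $\mathcal U_i$ can also be dropped when the uncertain polynomials stay in the interior of the cone of convex polynomials in $\R[x]_{2d}$. A compact subset of that interior is covered by finitely many simplices inside the cone, and we add their vertices to $G$.
\end{remark}

\section{Conclusions}\label{sect:6}

We have extended the exact SOCP relaxations of \cite{YJL} from even powers of single variables to arbitrary convex polynomials as generators. One relaxation is replaced by a sequence that is exact at a finite level for every solvable program, including those with singular Hessians or without Lagrange multipliers. Among differentiable strictly convex semi-algebraic generators, null arcs are the only obstruction. Our construction uses a stratification and quantifier elimination, and it is not proposed as an efficient algorithm. It remains to find explicit bounds for the exponent in Definition~\ref{def:tight}.

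\end{document}
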